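# Adaptive Offline Policy Optimization over Deterministic Ensembles in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data rarely identify the dynamics, so model-based offline reinforcement learning (RL) keeps an ensemble of models. The best policy for an ensemble adapts to what it observes at deployment. Computing it is NP-hard, even for deterministic models. We show that the problem becomes polynomial when the goal is to compete with the policies covered by a reference policy. Given $N$ deterministic black-box models, our algorithm comes within $\varepsilon$ of every history-dependent policy whose trajectory likelihood ratio to the reference is at most $C$. For any fixed $\eta>0$ and horizon $H$, it runs in time $H\,C^{1+\eta}\,\mathrm{poly}(N,1/\varepsilon)$, independently of the numbers of states and actions. One reward-free collection of rollout trees gives this guarantee for every posterior, for the worst-case return, and for every weighted combination of the two. The dependence on $C$ is nearly optimal. For stochastic models, the cost is also polynomial in the perplexity of an episode.

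## 1 Introduction

Offline RL learns a policy from a fixed dataset. Outside the support of the data, several dynamics models can be equally plausible. Pessimistic methods avoid these regions [2, 3]. Bayesian methods enter them when the posterior expected return justifies the risk [4].

Posterior Sampling-based Policy Optimization (PSPO), due to Lin et al. [1], takes the Bayesian route. It keeps a finite ensemble, regularizes toward a reference policy, and alternates between reweighting the models and improving the policy. Its aim is to balance generalization against robustness. However, its analysis redraws the model at every step and uses stationary policies. Its convergence theorem needs a stability condition, and belief-state planning is left outside its scope.

In a real episode the model stays fixed. A good policy can therefore test which model is correct and act on the answer. Finding such a policy is hard in general [5, 6]. For a *single* deterministic model, coverage removes the difficulty: the best of $C\log(1/\varepsilon)$ reference rollouts competes with every policy whose likelihood ratio to the reference is at most $C$. With $N$ models, the planner needs $N$ good trajectories that share their actions until the observations separate them. Sampling whole contingent plans can take about $C^N$ attempts.

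This raises the following question: *Can adaptive policies be optimized over an ensemble in time polynomial in the coverage, the ensemble size, the horizon and the accuracy?*

We prove that they can for deterministic models, with no further structure. Our contributions are as follows.

**Algorithm.** Posterior Tree Policy Optimization (PTPO) grows random trees from reference rollouts. It cuts the rollouts according to the posterior mass that they eliminate. It then optimizes over the trees by backward induction.

**Theoretical Analysis.** A random tree of polynomial size can imitate any covered adaptive policy in all models at once (Theorem 1). This gives near-optimal planning for all posteriors simultaneously (Theorem 2). It also gives an alternating posterior and policy procedure that optimizes the trade-off between average and worst-case return without a stability condition (Corollary 2).

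**Lower Bounds.** At least $\Omega(CN)$ model calls are necessary. The problem is NP-hard if the policy must be stationary, or if trajectory coverage is replaced by state-action coverage (Proposition 4).

## 2 Related Work

**Offline RL.** Model-based methods penalize uncertainty [2] or optimize against the worst plausible model [3]. The latter is a non-rectangular robust control problem, which is intractable in general [7]. Recent analyses of KL regularization concern sample complexity [8, 9], whereas we study computation. Coverage is known to govern the cost of best-of-$n$ sampling [10], which corresponds to $N=1$ here.

**Bayesian RL.** Ghosh et al. [4] show that Bayes-optimal offline policies must be adaptive. Benyamine et al. [11] discuss the distinction between fixed and resampled models. Hardness results for multi-model and deterministic partially observed problems appear in [5, 6, 12].

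Sparse sampling [13] avoids dependence on the number of states but is exponential in the horizon. Regularized planners are polynomial in the accuracy at a fixed discount, without a polynomial bound in the horizon [14, 15]. The closest planner is DESPOT [16], which searches a tree of size $O(|\mathcal A|^HN)$ over $N$ deterministic scenarios. To our knowledge, no earlier planner has a bound polynomial in $C$, $N$, $H$ and $1/\varepsilon$ together.

**Interactive compression.** Our proof treats an episode as a conversation between the policy and the environment, compresses it, and searches all short conversations, in the spirit of [17]. It borrows the halving argument [18], the encoding of a sample by its index in a random list [19, 20], the cutting of a protocol according to its information content [21], and the multiplicative budget of Levin tree search [22].

For independent inputs, information $I$ can be compressed to $O(I\log^2 I)$ bits [23]. Our running time is exponential in the number of bits, so we need a linear bound with exponential tails. We prove such a bound for deterministic environments.

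## 3 Preliminaries and Notations

The sets $\mathcal S$ and $\mathcal A$ are finite and arbitrarily large. A history is $h=(s_0,a_0,\dots,s_t)$, with length $|h|=t$. A trajectory $\tau$ has length $H$ and return $R(\tau)\in[0,1]$. The initial state is fixed. If it is random, planning starts after it is observed. A normalized discounted return reduces to this setting, up to error $\varepsilon$, with $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$.

Policies $\pi(a|h)$ and environments $T(s'|h,a)$ may depend on the history. Their trajectory law is $\mathbb P^\pi_T$, and $\mathcal J(\pi,T)=\mathbb E^\pi_TR(\tau)$. We write $T(h)$ for the product of the transition probabilities along $h$.

The planner receives an ensemble $\mathcal T$ of $N$ models and weights $P_0\in\Delta(\mathcal T)$, both fitted to the offline data. A model call returns the possible successors of $(h,a)$ and their probabilities. For a deterministic model, this is one simulator step. The planner can also evaluate $R$ and sample from a reference policy $\mu>0$. Each of these operations has unit cost.

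## 4 Formulation

### 4.1 Objective Function

For a posterior $P\in\Delta(\mathcal T)$, the Bayes return is
$$\mathcal J_P(\pi)=\mathbb E_{T\sim P}\,\mathcal J(\pi,T).$$
One model is drawn and kept for the whole episode. Define the likelihood ratio
$$W(h)=\prod_{t<|h|}\frac{\pi(a_t|h_t)}{\mu(a_t|h_t)}.$$
A policy is **$C$-covered** if $W(\tau)\le C$ almost surely under $\mathbb P_T^\pi$ for every $T\in\mathcal T$. The value of $C$ may far exceed the size of the dataset. Covered policies can therefore visit regions where the models disagree.

**Remark 1 (Value of Adaptation).** Suppose the first transition reveals the index of the model and the second leads to a common state. At that state, only the action equal to the index earns a reward. With uniform $P$ and $\mu$, an $N$-covered policy has return $1$. Every Markov policy has return $1/N$, however the models were reweighted during training.

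### 4.2 Posterior Counter

Let $p(h)=\sum_TP_0(T)T(h)$ be the predictive probability of the observed transitions. For an integer resolution $K\ge1$, define the **counter**
$$m(h)=\lfloor Kp(h)\rfloor .$$
Our benchmark is the truncated return
$$\mathcal J_{C,K}(\pi,T)=\mathbb E^\pi_T\big[R(\tau)\,\mathbf 1\{W(\tau)\le C,\ p(\tau)\ge 1/K\}\big].$$

For deterministic models, we take $P_0$ uniform and $K=N$. Then $m(h)$ counts the models consistent with $h$, and
$$\mathcal J_{C,N}(\pi,T)=\mathcal J(\pi,T)\qquad\text{for every $C$-covered $\pi$ and every }T\in\mathcal T. \tag{1}$$
For stochastic models, $K$ should bound the episode perplexity $1/p(\tau)$ with high probability.

### 4.3 Theoretical Properties of Rollout Sampling

The **default successor** of $(h,a)$ is the history $has'$ with the largest counter. Ties are broken by a fixed rule.

**Proposition 1 (Counter Decrease).** *We have $\sum_{s'}m(has')\le m(h)$. If $h^0$ is the default successor and $h'$ is any other successor, then*
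$$m(h')\le\min\{m(h)/2,\ m(h)-m(h^0)\}.$$

The next statement is the Poisson functional representation of Li and El Gamal [20].

**Proposition 2 (Selection from a Random List).** *Let $x_1,x_2,\dots$ be i.i.d. from $\nu$, and let $\nu'\ll\nu$. Using independent randomness, one can select an index $\iota$ such that $x_\iota\sim\nu'$ and*
$$\mathbb E[\iota\mid x_\iota=x]\le1+\nu'(x)/\nu(x).$$

## 5 Posterior Tree Policy Optimization (PTPO)

### 5.1 A Universal Rollout Tree

**Cells.** A *block* is an integer interval $[2^b,2^{b+1})$ with $b\ge0$. Its *cells* are the block itself and the intervals obtained by repeated halving. A block has level $1$, and the halves of a level-$\ell$ cell have level $\ell+1$. Thus a cell $U$ in block $b$ has $|U|=2^{b-\ell(U)+1}$ elements.

**Segments.** Suppose $|h|<H$ and $m(h)\in U$. Starting at $h$, repeatedly draw an action from $\mu$ and move to the default successor. Stop when the counter leaves $U$ or the horizon is reached. The resulting action sequence is a *segment*, and its law is $\mu_{h,U}$. Define $\pi_{h,U}$ in the same way using $\pi$.

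To execute a segment, the agent plays its actions until they run out or a non-default transition occurs. The history reached is the *exit*. By Proposition 1, an exit before the horizon has counter below $\min U$.

**The tree.** Each node has a label $(h,U)$ and its own independent list $x_1,x_2,\dots$ of i.i.d. segments from $\mu_{h,U}$. The root has history $s_0$ and the block containing $K$. Given a parameter $q>1$, there are two kinds of moves.

- **Split**, at price $q$, is available when $|U|>1$. It leads to $(h,U')$, where $U'$ is the half of $U$ containing $m(h)$.
- **Play $i$**, at price $qi$, executes $x_i$ and reaches an exit $h'$. If $m(h')=0$, the agent leaves the tree. Otherwise, if $|h'|=H$, it reaches a leaf. In the remaining case it moves to $(h',U')$, where $U'$ is the largest cell that contains $m(h')$ and is disjoint from $U$.

Different paths lead to different nodes, even if their labels agree. The tree with **budget** $L$ keeps a move only if the product of the prices from the root, including that move, is at most $L$. Only these moves are sampled.

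A *tree policy* $\sigma$ chooses a retained move at each node or leaves the tree. After leaving, it follows $\mu$. Its *tree return* is
$$\underline{\mathcal J}(\sigma,T)=\mathbb E^\sigma_T\big[R(\tau)\,\mathbf 1\{\text{a leaf is reached}\}\big]\le\mathcal J(\sigma,T).$$
Below, $c_\eta$ denotes a quantity of order $\eta^{-1}\log(2/\eta)$ that may change between statements.

**Theorem 1 (Universal Rollout Tree).** *Let $C\ge1$ and $\varepsilon,\eta\in(0,1]$. Set*
$$\xi=\eta/7,\qquad q=4+2/\xi,\qquad n=\lfloor\log_2K\rfloor,\qquad L=(4C/\varepsilon^2)^{(1+\xi)^2}(3q)^{9(n+1)/\xi}.$$

1. *The numbers of nodes, leaves and segments are each at most*
$$Z=2KL^{1+\xi}\le(C/\varepsilon^2)^{1+\eta}(2K)^{c_\eta}.$$
2. *For every policy $\pi$ there is a randomized tree policy $\sigma$, depending on neither the environment nor the return function, such that for every environment $T$ and every $R$,*
$$\mathbb E_{\mathrm{tree}}\,\underline{\mathcal J}(\sigma,T)\ge\mathcal J_{C,K}(\pi,T)-\varepsilon.$$

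The bound $Z$ does not depend on $H$, $|\mathcal S|$ or $|\mathcal A|$.

**Remark 2 (Why the Tree Is Small).** Each non-default transition at least halves the counter. Drawing $C$ fresh rollouts after every halving would give about $C^{\log_2K}$ nodes. A multiplicative budget shares one factor of $C$ across the episode.

The remaining difficulty is that an interrupted segment wastes the budget spent on its unexecuted actions. Splitting places expensive actions in narrow cells. An interruption inside a narrow cell reduces the counter by a large factor, and this reduction pays for the waste. The splits themselves are paid for by the counter and by the likelihood ratio of the executed actions.

### 5.2 Policy Optimization and Alternating Posterior Updates

A *forest* consists of
$$F=\Big\lceil\frac4\varepsilon\Big(N\log\frac9\varepsilon+\log\frac1\delta\Big)\Big\rceil$$
independent trees, each built at accuracy $\varepsilon/4$. Let $\sigma_P$ maximize $\mathbb E_{T\sim P}\,\underline{\mathcal J}(\sigma,T)$ over the tree policies of the forest.

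**Theorem 2 (Polynomial-Time Optimization for All Posteriors).** *With probability at least $1-\delta$, both of the following hold.*

1. *For every $P\in\Delta(\mathcal T)$,*
$$\mathbb E_{T\sim P}\,\underline{\mathcal J}(\sigma_P,T)\ge\sup_\pi\mathbb E_{T\sim P}\,\mathcal J_{C,K}(\pi,T)-\varepsilon.$$
2. *For every $\pi$, some mixture $\sigma$ of tree policies satisfies $\mathcal J(\sigma,T)\ge\mathcal J_{C,K}(\pi,T)-\varepsilon$ for all $T\in\mathcal T$.*

*For deterministic models, it follows that $\mathcal J_P(\sigma_P)\ge\mathcal J_P(\pi)-\varepsilon$ for every $P$ and every $C$-covered history-dependent $\pi$. In that case, building the forest and computing $\sigma_P$ take time*
$$O\big(H\,C^{1+\eta}\,(2N/\varepsilon)^{c_\eta}\log(2/\delta)\big).$$

The guarantee is uniform in $P$, so the posterior may be chosen after inspecting the forest or a critic. The theorem also applies to the finite-horizon, fixed-model version of the regularized objective in [1].

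**Corollary 1 (Matching the Regularized Bayes-Optimal Policy).** *Suppose the models are deterministic. For $\alpha>0$, let $\pi_\alpha$ be the history-dependent Gibbs policy maximizing*
$$\mathcal J_P(\pi)-\alpha\,\mathbb E_{T\sim P}\,D_{\mathrm{KL}}(\mathbb P^\pi_T\Vert\mathbb P_T^\mu).$$
*With $C=(2/\varepsilon)^{8(1+1/\alpha)}$, on the event of Theorem 2 we have $\mathcal J_P(\sigma_P)\ge\mathcal J_P(\pi_\alpha)-2\varepsilon$.*

We next consider the balance between generalization and robustness. Fix $\bar P\in\Delta(\mathcal T)$, $\lambda\in[0,1]$ and known baselines $b_T\in[0,1]$. For a vector $v$ of returns, define
$$\Phi(v)=(1-\lambda)\,\mathbb E_{T\sim\bar P}\,v_T+\lambda\min_{T\in\mathcal T}(v_T-b_T).$$
The case $\lambda=0$ is the Bayes return. The case $\lambda=1$ gives the worst-case return, safe improvement or minimax regret, according to the baselines. Each cycle $k=1,\dots,I$ has two stages.

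**Stage 1: Update the posterior.** With $\beta=\sqrt{2\log N/I}$, set
$$P_k(T)\propto\exp\Big(-\beta\sum_{j<k}\big(\underline{\mathcal J}(\sigma_j,T)-b_T\big)\Big).$$

**Stage 2: Optimize the policy.** Set $\sigma_k=\sigma_P$ for $P=(1-\lambda)\bar P+\lambda P_k$.

**Corollary 2 (Convergence of the Alternating Updates).** *Let $\bar\sigma$ be the uniform mixture of $\sigma_1,\dots,\sigma_I$. On the event of Theorem 2,*
$$\Phi\big(\mathcal J(\bar\sigma,\cdot)\big)\ge\sup_\pi\Phi\big(\mathcal J_{C,K}(\pi,\cdot)\big)-\varepsilon-\sqrt{2\log N/I}.$$

The output also remains covered by the reference policy.

**Proposition 3 (Coverage of the Output).** *Let $Z$ be the bound of Theorem 1 for the trees of the forest. For any rule that selects a mixture $\sigma$ of tree policies after seeing the forest, every environment $T$ and trajectory $\tau$ satisfy*
$$\mathbb E_{\mathrm{forest}}\,\mathbb P^\sigma_T(\tau)\le FZ\,\mathbb P_T^\mu(\tau).$$

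This bounds model exploitation without an uncertainty penalty. Suppose a deterministic model mispredicts some transition of a reference episode with probability $\zeta$. It then mispredicts some transition of an output episode with probability at most $FZ\zeta$.

### 5.3 Algorithm and Implementation

**Algorithm 1: Posterior Tree Policy Optimization**

1. **Forest construction.** Grow $F$ trees. While sampling a segment, update the likelihoods $T(h)$ and record all exits with positive counter.
2. **Leaf evaluation.** Give each leaf $\tau$ the value $R(\tau)\sum_TP(T)T(\tau)$.
3. **Backward induction.** A split has the value of its child. A play has the sum of the values of its children and leaves. A node has the largest value among its retained moves, or $0$ if there are none.
4. **Output.** Return the maximizing moves in the tree with the best root. To optimize $\Phi$, repeat Steps 2–4 with the updates of Section 5.2.

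Each segment needs at most $H$ reference samples and $HN$ model calls. The output is an explicit decision tree, so deployment needs no model calls.

## 6 Lower Bounds

The next proposition shows that the dependence on $C$ is nearly optimal, and that both adaptivity and trajectory coverage matter. Parts 2 and 3 use standard satisfiability reductions of the kind in [5].

**Proposition 4 (Limits of the Guarantee).** *Consider deterministic models and a uniform posterior.*

1. *Let $C\ge8$ be an integer. Suppose a planner makes all its calls before deployment, and its expected return is always within $1/2$ of every $C$-covered policy. Then it needs at least $CN/8$ expected calls on some ensemble, even for $H=2$.*
2. *For fixed $\varepsilon<1/8$, no polynomial-time algorithm finds a stationary policy within $\varepsilon$ of every $8$-covered stationary policy, unless $\mathrm{NP}=\mathrm{RP}$.*
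3. *For fixed $\varepsilon<1/8$, no polynomial-time algorithm finds an efficiently executable $\varepsilon$-optimal history-dependent policy, unless $\mathrm{NP}=\mathrm{RP}$. This holds even if every policy has state-action occupancy ratio at most $16$ to $\mu$, at every step of every model.*

## 7 Conclusion

Trajectory coverage makes adaptive planning over a deterministic ensemble tractable. One polynomial-size forest serves all posteriors, and it supports direct optimization of the balance between Bayes return and robustness. Two questions remain open. One is the best exponent of $N$. The other is whether a polynomial bound holds for tabular ensembles with substantial transition noise.

## Appendix A. Proofs

### A.1 Counters and Random Lists

*Proof of Proposition 1.* We have $\sum_{s'}p(has')=p(h)$, and a sum of floors is at most the floor of the sum. This gives the first claim. In particular, $m(h')+m(h^0)\le m(h)$. Combining this with $m(h')\le m(h^0)$ gives the second. ∎

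*Proof of Proposition 2.* Let $f=\nu'/\nu$, and let $t_1<t_2<\cdots$ be an independent unit-rate Poisson process. Choose $\iota$ to minimize $t_i/f(x_i)$.

The points $(t_i/f(x_i),x_i)$ with $f(x_i)>0$ form a Poisson process of intensity $dt\otimes\nu'$. Hence $x_\iota\sim\nu'$, and the minimum $\Theta$ is an independent exponential variable of mean one.

Given $\Theta$ and $x_\iota=x$, the other points $(t_i,x_i)$ form a Poisson process of intensity $dt\otimes\nu$ restricted to $\{(t,x'):t>\Theta f(x')\}$. The number $\iota-1$ counts those with $t<\Theta f(x)$, so its conditional mean is at most $\Theta f(x)$. Averaging over $\Theta$ completes the proof. ∎

### A.2 Size of the Tree

*Proof of Theorem 1, part 1.* A *word* is a finite sequence of moves, and its price is the product of their prices. Summing $\mathrm{price}^{-(1+\xi)}$ over single moves gives at most
$$q^{-1}\Big(1+\sum_{i\ge1}i^{-1-\xi}\Big)\le\frac{2+1/\xi}{q}=\frac12.$$
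The same sum over all words is therefore at most $2$. Consequently, at most $2L^{1+\xi}$ words have price at most $L$.

Apply Proposition 1 along a segment that starts at $h$. The counters of its exits sum to at most $m(h)$. By induction, the counters of the nodes and leaves reached by one word sum to at most $K$. Each of these counters is positive, so one word reaches at most $K$ nodes and leaves. Likewise, a word ending in a play uses at most $K$ different segments in its last move. This gives the bound $Z$.

The stated estimate of $Z$ follows from $(1+\xi)^3\le1+\eta$ and $2^{n+1}\le2K$. ∎

### A.3 The Imitating Policy

Fix $\pi$ and $T$, and first work in the tree with unlimited budget. Put
$$\kappa=\frac2\xi\log(3q),\qquad\theta=\frac1{1+\xi}.$$

A *round* is a maximal run of steps whose starting histories have counters in the same block. There are at most $n+1$ rounds. A non-default transition ends its round, and every round starts at a node $(h,U_0)$ whose cell is a block.

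**Description by plans.** At the start of a round, draw a *plan* $y\sim\pi_{h,U_0}$. Along the histories $h=h^{(0)},h^{(1)},\dots$ of the plan, consider the running maximum
$$\max_{j\le t}\ \log\big(W(h^{(j)})/W(h)\big).$$
For a cell $U\subseteq U_0$, let $y_U$ consist of the planned actions taken at histories with counter in $U$. These actions are consecutive because the counter is nonincreasing. Let $g(U)\ge0$ be the increase of the running maximum across them.

At a node with cell $U$, the plan issues the *message* "split" if
$$|U|>1\quad\text{and}\quad g(U)>\kappa\,\ell(U). \tag{2}$$
Otherwise it issues the message $y_U$, which is executed. This is a stopping rule of Calderón–Zygmund type. When a cell is entered, none of its planned actions has yet been executed. Hence $y_U$ is a segment from the current node.

These messages execute the plan until the round ends, wherever the cuts fall. Given the executed history, each action therefore has law $\pi$. If the counter reaches zero, continue with $\pi$. The resulting trajectory has law $\mathbb P_T^\pi$.

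**Description by indices.** Each plan determines a sequence of messages, and the round uses a prefix of that sequence. At the current node, let $\rho$ be the conditional law of the next message given the earlier messages of the round. This law does not involve $T$.

Split with probability $\rho(\text{split})$. Otherwise, apply Proposition 2 to the node's list, with target $\rho$ conditioned on the message being a segment, and play the selected index.

Given the node's label, its list is independent of the past. The message therefore has law $\rho$. Moreover, the environment interacts with a plan only through its messages. By the chain rule, both descriptions give the same joint law of messages and trajectory.

**Notation.** Suppose round $r$ runs from time $t_r$ to time $t_r'$. Define
$$w_r=\frac{W(h_{t'_r})}{W(h_{t_r})},\qquad G_r=\max_{t_r\le t\le t'_r}\log\frac{W(h_t)}{W(h_{t_r})},\qquad G=\sum_rG_r.$$
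Let $D$ be the total number of moves. Let $\widetilde W$ be the product of $\pi_{h,U}(x)/\mu_{h,U}(x)$ over all played segments $x$, including their unexecuted actions. These quantities depend only on the messages and the trajectory.

### A.4 The Price of Imitation

**Lemma 1 (Pathwise Accounting).** *Almost surely on $\{m(\tau)\ge1\}$,*
$$D\le3n+1+2G/\kappa\qquad\text{and}\qquad\widetilde W\le e^{G+\kappa n}.$$

*Proof.* Use the description by plans, and consider a round $r$ in block $b$.

*Visited cells.* By induction, every proper ancestor of a visited cell has already been split. This is clear after a split. After a play at $U$ that stays in the block, the next cell is a child of a proper ancestor of $U$. That cell lies below all earlier counter values, so it is new. It follows that no cell is visited twice.

The visited cells thus form a tree with at most two children per vertex. Its internal vertices are the splits and its leaves are the plays. Hence the number of plays is at most the number of splits plus one.

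*Open cells.* Call a visited cell *open* if one of its planned actions is unexecuted when the round ends. Otherwise call it *closed*. Let $d_r$ be the number of open cells.

Suppose $d_r\ge1$. The round then ended with a non-default transition before the horizon, from some $h$ to some $h'$. Let $h^0$ be the default successor at that step. Every visited cell contains an executed action, and its planned actions are consecutive. Each open cell therefore contains both $m(h)$ and $m(h^0)$.

Ancestors of open cells are open. The open cells thus form a chain whose deepest member has level $d_r$. By Proposition 1,
$$1\le m(h')\le m(h)-m(h^0)<2^{\,b-d_r+1}. \tag{3}$$
The next round has block index at most $b-d_r$. Summing over rounds gives
$$\sum_rd_r\le n. \tag{4}$$

*Number of splits.* Consider the closed split cells that are minimal under inclusion. They are disjoint and all their actions were executed, so their values of $g$ sum to at most $G_r$. By (2), their levels sum to at most $G_r/\kappa$.

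Every closed split cell contains a minimal one. A cell of level $\ell$ is contained in exactly $\ell$ cells, counting itself. Hence there are at most $G_r/\kappa$ closed split cells. The round therefore has at most $2(d_r+G_r/\kappa)+1$ moves. Summing over at most $n+1$ rounds and using (4) bounds $D$.

*Unexecuted actions.* The segments played in the round form a prefix of the plan. Let $U$ be the cell of the last one.

If $U$ is closed, the whole prefix was executed. It contributes $w_r\le e^{G_r}$ to $\widetilde W$.

If $U$ is open, it is the deepest open cell. Then $\ell(U)=d_r$, and (3) gives $|U|>1$. Since $U$ was not split, $g(U)\le\kappa d_r$. The running maximum before $y_U$ is at most $G_r$, so the prefix contributes at most $e^{G_r+\kappa d_r}$.

Multiplying over rounds and using (4) bounds $\widetilde W$. ∎

Write $\iota_j$ for the index played at move $j$, with $\iota_j=1$ for a split.

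**Lemma 2 (Product of the Indices).** *There is a random variable $X\ge0$ with $\mathbb EX\le1$ such that $\prod_{j\le D}\iota_j\le3^DX\,\widetilde W$.*

*Proof.* At move $j$, let $\rho$ be the message law and let $\nu=\mu_{h,U}$. Set $\varphi_j=\rho(\text{split})$ if the move is a split. Set $\varphi_j=\rho(x)/\nu(x)$ if it plays the segment $x$. With $s=1-\rho(\text{split})$, Proposition 2 gives
$$\mathbb E\Big[\frac{\iota_j}{\varphi_j}\,\Big|\,\text{past}\Big]\le1+\sum_{x:\rho(x)>0}\nu(x)\Big(1+\frac{\rho(x)}{s\,\nu(x)}\Big)\le3.$$
The number of moves is bounded because each cell is visited at most once. Thus $X=\prod_{j\le D}\iota_j/(3\varphi_j)$ has expectation at most one.

Within a round, the product of the $\rho$-probabilities is the probability that a plan's message sequence begins with the observed messages. Any such plan begins with the concatenation of the played segments. This probability is therefore at most the product of their $\pi_{h,U}$-probabilities. Dividing by their $\mu_{h,U}$-probabilities and multiplying over rounds gives $\prod_j\varphi_j\le\widetilde W$. ∎

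**Lemma 3 (Running Maxima).** *There is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that $e^{\theta G}\le(3q)^{n+1}\,Y\,W(\tau)$ on $\{m(\tau)\ge1\}$.*

*Proof.* We use a supermartingale of Azéma–Yor type [24]. Work in the filtration of the trajectory, whose law is $\mathbb P^\pi_T$. The endpoints of rounds are stopping times.

Within round $r$, the process $z_t=W(h_{t_r})/W(h_t)$ is a positive supermartingale starting at one. Let $u_t$ be its running minimum, and define
$$\Psi(z,u)=(1-\theta)zu^{-\theta}+\theta u^{1-\theta}.$$
As a function of $z$, this is the tangent at $u$ to the concave function $z^{1-\theta}$. It is affine and increasing in $z$, and $\Psi(z,\min\{z,u\})\le\Psi(z,u)$. Hence $\Psi(z_t,u_t)$ is a supermartingale starting at one.

At the end of the round, $z=1/w_r$ and $u=e^{-G_r}$. Optional stopping gives
$$\mathbb E\big[(1-\theta)e^{\theta G_r}/w_r\ \big|\ h_{t_r}\big]\le1.$$
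Let $Y$ be the product of these factors over the rounds, so that $\mathbb EY\le1$. On $\{m(\tau)\ge1\}$, the rounds cover the episode and $\prod_rw_r=W(\tau)$. The claim follows because there are at most $n+1$ rounds and $1/(1-\theta)=1+1/\xi\le3q$. ∎

*Proof of Theorem 1, part 2.* The choice of $\kappa$ gives $(3q)^{2G/\kappa}=e^{\xi G}$ and $e^{\kappa n}=(3q)^{2n/\xi}$. On $\{m(\tau)\ge1\}$, Lemmas 1 and 2 bound the total price by
$$q^D\prod_j\iota_j\le X(3q)^De^{G+\kappa n}\le X\,(3q)^{3n+1+2n/\xi}\,e^{(1+\xi)G}.$$
Raise the inequality of Lemma 3 to the power $(1+\xi)^2\le4$. Since $7n+5+2n/\xi\le9(n+1)/\xi$, the price is at most
$$X\,\big(Y\,W(\tau)\big)^{(1+\xi)^2}(3q)^{9(n+1)/\xi}.$$

By Markov's inequality, both $X$ and $Y$ are at most $2/\varepsilon$ outside an event of probability $\varepsilon$. If in addition $W(\tau)\le C$ and $m(\tau)\ge1$, the price is at most $L$.

Let $\sigma$ follow the description by indices, leaving the tree when a selected move exceeds the budget or the counter reaches zero. The unbuilt parts of the lists serve as its private randomness. Whenever the total price is at most $L$ and $m(\tau)\ge1$, it agrees with the unlimited process and reaches a leaf. That process has trajectory law $\mathbb P_T^\pi$, and $R\in[0,1]$. Therefore
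$$\mathbb E_{\mathrm{tree}}\,\underline{\mathcal J}(\sigma,T)\ge\mathbb E^\pi_T\big[R\,\mathbf 1\{W(\tau)\le C,\ m(\tau)\ge1\}\big]-\varepsilon=\mathcal J_{C,K}(\pi,T)-\varepsilon.\qquad∎$$

### A.5 Policy Optimization and Alternating Updates

*Proof of Theorem 2.* Let $\widehat V(P)\in[0,1]$ be the best $P$-averaged tree return in one tree. Let $V(P)=\sup_\pi\mathbb E_{T\sim P}\,\mathcal J_{C,K}(\pi,T)$. Theorem 1 gives $\mathbb E\widehat V(P)\ge V(P)-\varepsilon/4$. Since $\widehat V(P)\in[0,1]$,
$$\Pr\big(\widehat V(P)\ge V(P)-\varepsilon/2\big)\ge\varepsilon/4.$$

Take an $\varepsilon/4$-net of $\Delta(\mathcal T)$ in $\ell_1$ with at most $(9/\varepsilon)^N$ points. At any one point, all trees miss the threshold with probability at most $e^{-F\varepsilon/4}$. A union bound gives total failure probability at most $\delta$. Both $V$ and the forest optimum are $1$-Lipschitz in $\ell_1$, which proves part 1.

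For a fixed $\pi$, part 1 gives
$$\min_P\max_\sigma\ \mathbb E_{T\sim P}\big[\underline{\mathcal J}(\sigma,T)-\mathcal J_{C,K}(\pi,T)\big]\ge-\varepsilon.$$
The forest has finitely many deterministic tree policies, so the minimax theorem gives part 2.

A deterministic tree policy reaches each leaf $\tau$ compatible with its moves with probability $T(\tau)$. Hence Algorithm 1 computes $\sigma_P$. For deterministic models, it takes $O(FZH\,\mathrm{poly}(N))$ operations, which is the stated bound. Equation (1) gives the comparison with covered policies. ∎

*Proof of Corollary 1.* Work in the mixture environment defined by $P$, and put $B=1/\alpha$. Soft backward induction over histories gives
$$V(\tau)=R(\tau),\qquad Q(h,a)=\mathbb E[V(has')\mid h,a],\qquad V(h)=\alpha\log\mathbb E_{a\sim\mu}e^{Q(h,a)/\alpha},$$
with $\pi_\alpha=\mu\,e^{(Q-V)/\alpha}$. All these values lie in $[0,1]$, so each step raises $\log W$ by at most $B$.

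From any history $h$, let $\Lambda=\log(W(\tau)/W(h))$. Since $V(h)=\mathbb E[R-\alpha\Lambda\mid h]$, we have $\mathbb E[\Lambda\mid h]\le B$. Also $\mathbb E[e^{-\Lambda}\mid h]\le1$, and therefore $\mathbb E[\Lambda_+\mid h]\le B+1$.

Suppose $\log W$ later rises by at least $4B+5$ above its value at $h$. By Markov's inequality, its remaining change is at least $-1$ with probability at least $1/2$. In that case $\Lambda\ge4(B+1)$. Such a rise therefore has probability at most $1/2$.

Each rise overshoots by at most $B$. Iterating gives $\Pr(\log W(\tau)>5k(B+1))\le2^{-k}$. Taking $k=\lceil\log_2(1/\varepsilon)\rceil$ shows that $\Pr(W(\tau)>C)\le\varepsilon$. Truncation thus costs $\pi_\alpha$ at most $\varepsilon$, and Theorem 2 completes the proof. ∎

*Proof of Corollary 2.* Write $v^k_T=\underline{\mathcal J}(\sigma_k,T)$. For every $\pi$ and $k$, Theorem 2 gives
$$(1-\lambda)\,\mathbb E_{\bar P}\,v^k_T+\lambda\,\mathbb E_{P_k}[v^k_T-b_T]\ge\Phi\big(\mathcal J_{C,K}(\pi,\cdot)\big)-\varepsilon.$$
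For losses in $[-1,1]$, exponential weights has regret at most $\log N/\beta+\beta I/2$ [25, Theorem 2.2, rescaled]. Hence
$$\frac1I\sum_k\mathbb E_{P_k}[v^k_T-b_T]\le\min_T\frac1I\sum_k(v_T^k-b_T)+\sqrt{2\log N/I}.$$
Average the first inequality over $k$ and substitute the second. The result follows because $\Phi$ is monotone and $\underline{\mathcal J}\le\mathcal J$. ∎

*Proof of Proposition 3.* Fix a tree index $f$ and a word $\omega$ of price at most $L$. Let $\sigma^{f,\omega}$ make the moves of $\omega$ in tree $f$. It leaves when the word ends or its next move is unavailable. Its indices do not depend on the contents of the lists, so each played segment is a fresh reference rollout. Averaged over the forest, its trajectory law is $\mathbb P_T^\mu$.

Now fix the forest. If a deterministic tree policy $\sigma$ can produce $\tau$, then along $\tau$ it acts exactly as some $\sigma^{f,\omega}$. Thus
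$$\mathbb P^\sigma_T(\tau)\le\sum_{f,\omega}\mathbb P_T^{\sigma^{f,\omega}}(\tau),$$
and the same bound holds for mixtures. The sum has at most $FZ$ terms. Taking expectations proves the claim. ∎

### A.6 Lower Bounds

*Proof of Proposition 4.* In all three parts, $\mu$ is uniform and the return indicates arrival at an absorbing goal state.

*Part 1.* There are $C$ actions. Model $j$ first moves to state $j$. There, one hidden action leads to the goal and all others fail. The hidden actions are independent and uniform, and all other transitions are known. A $C$-covered policy has return one.

Count the calls to model $j$ at state $j$ as probes. Count the output policy's action there as one more probe. Fix the planner's randomness and the other hidden actions. Let $k\le C$ be the number of distinct actions probed in model $j$ while all answers are failures.

The hidden action is probed with probability $k/C$. The expected number of probes is at least $\sum_{i\le k}(1-(i-1)/C)\ge k/2$. If the planner makes $M$ expected calls, its expected Bayes return is therefore at most $2(M+N)/(CN)$. A return of at least $1/2$ requires $M\ge CN/4-N\ge CN/8$.

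For the other parts, we use Håstad's theorem [26]. For formulas with three distinct variables per clause and any fixed $c>7/8$, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $c$ of the clauses. We use one model per clause, one state per variable, and the two truth values as actions.

*Part 2.* From the start state, a clause's model visits its three variables in order. It moves to the goal as soon as an action satisfies the current literal, and fails if none does. Playing an assignment at the variable states and $\mu$ elsewhere gives an $8$-covered stationary policy. Conversely, the return of any stationary policy is the expected fraction of clauses satisfied when each variable is drawn independently from that policy.

*Part 3.* Every model now visits all variables in the same order. It moves to the goal as soon as its clause is satisfied. At each time, every reachable state-action pair has probability at least $1/16$ under $\mu$, which gives the occupancy bound. Before the goal is reached, all models show the same states. Running a policy along this state sequence therefore samples an assignment whose expected satisfied fraction equals the policy's return.

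In either part, the assumed algorithm turns a satisfiable formula into a random assignment with expected satisfied fraction at least $1-\varepsilon>7/8$. Repeated sampling then decides the gap problem with one-sided error. ∎

## Appendix B. Limitations

The running time is polynomial for deterministic models, and for stochastic models whose episodes have polynomial perplexity. Independent noise at every step can make the perplexity exponential in $H$, and we claim no polynomial bound in that case. The exponent $c_\eta$ is large and has not been optimized, and we report no experiments. Trajectory coverage is stronger than state-action coverage, although Proposition 4 shows that the weaker notion does not suffice. Corollary 1 matches the return of the regularized optimum rather than its regularized value. Finally, optimality is relative to the supplied ensemble. Errors shared by all its models are controlled only through Proposition 3.
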